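# The Dimension-Free Rate of Convergence of Newton-Type and Gradient Methods on Tree-Sparse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Global lower bounds for quasi-Newton and truncated-Newton methods rest on the fact that these methods stay in a Krylov space. Methods that exploit a known sparsity pattern leave this space and solve the usual worst-case problem at once. We consider smooth strongly convex functions with condition number $Q$ whose Hessian has the pattern of a known forest, and determine the best rate that can be guaranteed independently of the dimension. First, we turn any positive definite quadratic into a random function of this kind on which, with high probability, no method does appreciably better than the best Krylov method does on the quadratic. This covers randomized methods that see derivatives of all orders at any fixed number of points per iteration. The forests used have unbounded degree and at least exponential size. Second, every rate larger than $q=(\sqrt Q-1)/(\sqrt Q+1)$ is attained on all forests by a method that evaluates a large, but dimension-independent, number of gradients per iteration. In this model, the conjugate gradient factor $q$ is therefore exactly the optimal rate, and Hessians do not improve it.

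**Keywords** Quasi/truncated-Newton methods · Sparse Hessians · Complexity analysis

**Mathematics Subject Classification** 90C25 · 90C53 · 90C60

## 1 Introduction

Limited-memory quasi-Newton and truncated-Newton methods are often placed between first- and second-order methods [1]. Jensen and Diehl [2] showed that, in terms of global lower bounds, they belong with the former. Quasi-Newton methods initialized with a multiple of the identity stay in the span of the observed gradients, and on quadratics the Hessian-vector products of a truncated-Newton method generate the same Krylov spaces. Nesterov's lower bounds [3] therefore apply to both families. The authors point out that this matters most for large-scale problems.

Large-scale problems, however, usually have a known sparsity pattern. It is exploited by sparse Newton methods, preconditioners, sparse finite differences [4,5] and partitioned quasi-Newton updates [6]. These techniques are outside the analysis of [2], and the hard problem used there offers no resistance to them. It is a quadratic with a tridiagonal matrix, which four gradient evaluations determine exactly.

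The standard way to pass from span methods to arbitrary methods is due to Nemirovskii and Yudin [7], and hides the hard problem behind an unknown rotation. Versions of it cover randomized, higher-order and parallel methods [8–11]. A rotation destroys the sparsity pattern. There is also positive evidence that structure helps: Dong et al. [12] minimize a sum of convex functions of few variables with a number of evaluations of individual terms that is nearly linear in the problem size, with no assumption on conditioning.

We study a case that is very favourable to second-order methods, in which the graph of the Hessian is a forest. Such patterns arise from optimal control problems and scenario trees [13]. They can be factorized without fill-in, so an exact Newton step costs $O(n)$ operations. Two questions arise. (i) Do the lower bounds of [2,3] survive when the method knows the forest and has access to exact Hessians? (ii) What is the best global rate for these problems?

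*Contributions* We answer both questions for guarantees that do not depend on the dimension. Theorem 3.1 transfers the distance and objective lower bounds of any positive definite quadratic from Krylov methods to arbitrary randomized methods on forests, with an arbitrarily small loss. The method may use derivatives of all orders. The proof replaces hidden directions by hidden scales, which preserves the pattern. Theorem 4.1 gives a matching rate, for nonquadratic functions and with gradients only, when a sufficiently large fixed number of gradients may be evaluated in each iteration. For comparison, the optimal factor per gradient on unstructured problems is the larger number $1-1/\sqrt Q$ [14,15].

The proofs borrow several known devices. These are the chain argument of [3], the comparison with a truncated oracle as in [8,10], the size-biased path of branching process theory [16], and the polynomial approximation argument for the decay of matrix inverses [17].

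Section 2 defines the problems and methods. Section 3 contains the lower bound, Section 4 the matching method, and Section 5 the conclusions. The two longer proofs are in the appendices.

## 2 Tree-Sparse Problems and Methods

Components are indexed by superscripts and iterates by subscripts. The norm is Euclidean unless indicated otherwise. Let $\Gamma$ be a finite rooted forest with vertex set $V$, and let $w^-$ denote the parent of $w$. Each vertex carries a block $x^w\in\mathbb R^r$, so that $n=r|V|$. We write $\nabla_w f$ for the corresponding block of the gradient.

**Definition 2.1** For $0\le\mu<L$, the class $\mathcal S_{\mu,L}(\Gamma,r)$ consists of the twice continuously differentiable functions $f:\mathbb R^n\to\mathbb R$ such that, at every point, $\mu I\preceq\nabla^2f\preceq LI$ and the $(v,w)$ block of $\nabla^2f$ is zero unless $v$ and $w$ are equal or adjacent.

We denote the minimizer by $x^\star$ and the optimal value by $f^\star$. The class is invariant under translation, so we take the initial point to be $x_0=0$. For $\mu>0$ we put

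$$Q=\frac L\mu,\qquad q=\frac{\sqrt Q-1}{\sqrt Q+1}.$$

Every function in the class can be written as

$$f(x)=\sum_{w\in V}f_w(x^{w^-},x^w),\tag{1}$$

where the first argument is absent for roots (see the proof of Lemma 4.1).

**Definition 2.2** A *method of width $p$* knows $\Gamma,r,\mu,L$. In iteration $k\ge1$ it makes one batch of queries and then returns a point $x_k$. Queries and outputs may depend arbitrarily on all answers received so far and on random choices. We consider two oracles.

- The *gradient oracle* returns $\nabla f$ at $p$ points of $\mathbb R^n$.
- The *element oracle* holds a decomposition (1). The method selects $p$ points separately for each $w$, and receives the value and all existing derivatives, of every order, of $f_w$ at these points.

The element oracle of width one already supplies $f(x)$, $\nabla f(x)$ and the whole of $\nabla^2f(x)$. It is thus stronger than the generalized first-order oracle of [2]. Computation is free, so the inner iterations and the preconditioner of a truncated-Newton method are not counted.

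## 3 Lower Bounds for Methods That Exploit Sparsity

### 3.1 From Quadratics to Forests

Let $F(z)=\frac12z^TPz-c^Tz$, with $P\succ0$ and $c\ne0$, have minimizer $z^\star$. Put

$$\mathcal K_k=\operatorname{span}\{c,Pc,\dots,P^{k-1}c\},\qquad \mathcal K_0=\{0\},\qquad H=\max_k\dim\mathcal K_k,$$

and

$$d_k=\min_{z\in\mathcal K_k}\|z-z^\star\|,\qquad \Delta_k=\min_{z\in\mathcal K_k}F(z)-F(z^\star).$$

These numbers are positive for $k<H$. They bound from below the errors of the first-order and generalized first-order methods of [2] on $F$.

**Theorem 3.1** *Suppose that the eigenvalues of $P$ lie in the open interval $(\mu,L)$, where $\mu\ge0$. Let $p,r\ge1$ and $0<\eta<1$. There are a forest $\Gamma$ and a finitely supported probability distribution on strongly convex $C^\infty$ functions $f\in\mathcal S_{\mu,L}(\Gamma,r)$, given in the form (1), with the following properties.*

*(a) Every such $f$ satisfies $\|x_0-x^\star\|^2\le(1+\eta)d_0^2$ and $f(x_0)-f^\star\le(1+\eta)\Delta_0$.*

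*(b) For every method of width $p$ with the element oracle, with probability at least $1-\eta$,*

$$\|x_k-x^\star\|^2\ge(1-\eta)d_k^2,\qquad f(x_k)-f^\star\ge(1-\eta)\Delta_k,\qquad 0\le k<H.$$

*Proof* See "Appendix 1". □

The idea is to spread the $t$-th Lanczos coordinate of $F$ over many vertices in level $t$ of the forest. Each edge is effective only when one of its variables has a particular, random order of magnitude. A method learns the relevant magnitude at a vertex only after it has found the one at the parent, so it advances by one level per iteration. Both the size and the maximum degree of $\Gamma$ are at least exponential in $H$ and $p$.

### 3.2 Consequences

The two bounds of Nesterov on which [2] is based now extend to arbitrary methods on forests.

**Corollary 3.1** *Let $0<\mu<L$, $K,p,r\ge1$ and $0<\eta<1$. There are a forest $\Gamma$ and a distribution on $\mathcal S_{\mu,L}(\Gamma,r)$ such that every method of width $p$ with the element oracle satisfies, with probability at least $1-\eta$,*

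$$\frac{\|x_k-x^\star\|^2}{\|x_0-x^\star\|^2}\ge(1-\eta)\left(\frac{\sqrt Q-1}{\sqrt Q+1}\right)^{2k},\qquad 0\le k\le K.$$

*Proof* Let $T_H=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{H\times H}$, whose eigenvalues lie in $(0,4)$. Take $P=\mu I+\frac{L-\mu}4T_H$ and $c=\frac{L-\mu}4e_1$. Then $\mathcal K_k=\operatorname{span}\{e_1,\dots,e_k\}$, and the $t$-th entry of $z^\star$ is

$$\frac{q^t-q^{2H+2-t}}{1-q^{2H+2}}.$$

Hence $d_k^2/d_0^2\to q^{2k}$ as $H\to\infty$. Apply Theorem 3.1 with $H$ large and a sufficiently small tolerance. □

**Corollary 3.2** *Let $L>0$, $k,p,r\ge1$ and $0<\eta<1$. There are a forest $\Gamma$ and a distribution on $\mathcal S_{0,L}(\Gamma,r)$ such that every method of width $p$ with the element oracle satisfies, with probability at least $1-\eta$,*

$$\frac{f(x_k)-f^\star}{\|x_0-x^\star\|^2}\ge\frac{3L}{32(k+1)^2}.$$

*Proof* Use the same quadratic with $\mu=0$ and $H=2k+1$. Then $\Delta_k=L/(16(k+1))$ and $d_0^2=\sum_{t=1}^H(t/(H+1))^2<2(k+1)/3$. The strict inequality absorbs a sufficiently small tolerance in Theorem 3.1. □

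These statements apply to sparse Newton methods, preconditioned truncated-Newton methods, and sparse or partitioned quasi-Newton methods with any initial matrix. Already for $p=1$, the dimension-free complexity on forests has the same order $\sqrt Q\log(1/\varepsilon)$ as for unstructured problems.

## 4 A Gradient Method with the Optimal Rate

We first show that one batch of gradients suffices to minimize $f$ approximately over a product of finite sets. Let $E_w:\mathbb R^r\to\mathbb R^n$ insert a vector into block $w$, and put

$$h_w(\xi,\zeta)=\nabla_wf(E_{w^-}\xi+E_w\zeta).$$

For a root, the term containing $\xi$ is omitted.

**Lemma 4.1** *Let $f\in\mathcal S_{\mu,L}(\Gamma,r)$, let $K\ge1$ be an integer, and let $G=\prod_wG_w$, where each $G_w\subset\mathbb R^r$ is nonempty and has at most $g$ elements. One batch of $3Kg^2$ gradients suffices to find $\hat x\in G$ with*

$$f(\hat x)\le f(x)+\frac L{2K}\|x\|^2\qquad\text{for all }x\in G.$$

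*Proof* The block $\nabla_wf$ depends only on the variables of $w$ and its neighbours. Switching on the blocks of $x$ one at a time, parents before children, gives

$$f(x)=f(0)+\sum_w\int_0^1h_w(x^{w^-},tx^w)^Tx^w\,dt.$$

Let $\hat f$ be obtained by replacing each integral by its right Riemann sum with $K$ nodes. The integrand is nondecreasing, with Lipschitz constant $L\|x^w\|^2$. Hence

$$f(x)\le\hat f(x)\le f(x)+\frac{L}{2K}\|x\|^2.$$

Number the elements of each $G_w$ from $1$ to $g$, with repetitions if necessary. Fix indices $i,j$, a quadrature node $t$ and a residue $\nu$ modulo 3. Form a point as follows.

- Vertices of depth congruent to $\nu-1$ get their $i$-th grid value.
- Vertices of depth congruent to $\nu$ get $t$ times their $j$-th grid value.
- The remaining vertices get zero.

The gradient at this point contains the required value of $h_w$ for every $w$ of depth congruent to $\nu$. Thus $3Kg^2$ gradients determine $\hat f-f(0)$ on $G$. Let $\hat x$ minimize it, which can be done by dynamic programming on $\Gamma$. □

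It remains to find a grid that nearly contains $x^\star$, with a number of values per vertex that does not depend on $n$.

**Theorem 4.1** *For all $0<\mu<L$ and $k,r\ge1$, there is a number $p=p(Q,k,r)$ with the following property. For every forest $\Gamma$, a deterministic method of width $p$ with the gradient oracle achieves, on every $f\in\mathcal S_{\mu,L}(\Gamma,r)$,*

$$f(x_{k+1})-f^\star\le\tfrac92Lq^{2k}\|x_0-x^\star\|^2,\qquad \|x_{k+1}-x^\star\|\le3\sqrt Q\,q^k\|x_0-x^\star\|.$$

*Proof* See "Appendix 2". □

Fix $0<\mu<L$ and $r$. Call a rate $\theta\in(0,1)$ *attainable* if there are constants $C$ and $p$ such that, for every forest $\Gamma$, some method of width $p$ satisfies

$$\Pr\{\|x_k-x^\star\|\le C\theta^k\|x_0-x^\star\|\}\ge\tfrac12$$

for all $k$ and all $f\in\mathcal S_{\mu,L}(\Gamma,r)$.

**Corollary 4.1** *For both the gradient oracle and the element oracle, the infimum of the attainable rates is $(\sqrt Q-1)/(\sqrt Q+1)$.*

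*Proof* Corollary 3.1, with $\eta=1/4$ and $K$ large, excludes every $\theta<q$. For $\theta>q$, choose $k$ with $3\sqrt Qq^k\le\theta^{k+1}$. Restart the method of Theorem 4.1 every $k+1$ iterations, and return the latest restart point in between. □

*Remark 4.1* For large widths, the exponential dimension in Corollary 3.1 is unavoidable. Let $r=1$, $0<\varepsilon\le\frac12$ and $\delta=\sqrt{\varepsilon/2}$. Put $b=\|\nabla f(0)\|/\mu$, so that $b/Q\le\|x^\star\|\le b$. Give every vertex the grid consisting of $0$ and the numbers $\pm b(1+\delta)^{-j}$, $j\ge0$, down to the first magnitude below $\delta b/(Q\sqrt n)$. Rounding $x^\star$ towards zero causes a squared error of at most $2\delta^2\|x^\star\|^2$. By Lemma 4.1 with $K=\lceil1/\varepsilon\rceil$, two iterations of width $O(\varepsilon^{-2}\log^2(nQ/\varepsilon))$ give $f(x_2)-f^\star\le\varepsilon L\|x^\star\|^2$. For fixed $Q$ and $\eta$, the lower bound at iteration two therefore requires $\log n=\Omega(\sqrt p)$.

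## 5 Conclusions

The lower bounds known for quasi-Newton and truncated-Newton methods remain valid, up to an arbitrarily small loss, for all methods on tree-sparse problems of unrestricted dimension. This is so even though exact Newton steps are cheap on these problems and the quadratic ones are trivial. If any fixed number of evaluations is allowed per iteration, the optimal dimension-free rate is exactly the conjugate gradient factor. Gradients suffice to approach it, and neither higher derivatives nor randomization improves it.

The results have two limitations. The lower bound uses very large forests of unbounded degree, and makes no assertion about bounded degree or moderate dimension. The width in Theorem 4.1 is also very large, so that theorem establishes sharpness and does not provide a practical method. For width one, our results and [14] place the optimal rate between $q$ and $1-1/\sqrt Q$, a gap of about a factor two in the number of iterations for large $Q$.

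## Appendix 1: Proof of Theorem 3.1

Increasing $\mu$ if necessary, we assume $\mu>0$. Fix $\mu',L'$ with

$$\mu<\mu'<\lambda_{\min}(P)\le\lambda_{\max}(P)<L'<L.$$

It suffices to treat $r=1$, since any further coordinates can be given the known term $\frac{\mu'}2\|\cdot\|^2$.

**Step 1: The quadratic as a chain.** Restrict $F$ to $\mathcal K_H$, which contains $z^\star$, and use a Lanczos basis with suitable signs. Then $P\in\mathbb R^{H\times H}$ is tridiagonal with negative entries next to the diagonal, $c=\|c\|e_1$, and $\mathcal K_k=\operatorname{span}\{e_1,\dots,e_k\}$. Cholesky elimination starting from the last row gives

$$\begin{aligned}z^T(P-\mu'I)z&=(\beta_1z^1)^2+\sum_{t=2}^H(\alpha_tz^{t-1}-\beta_tz^t)^2,\\ z^T(L'I-P)z&=(\tilde\beta_1z^1)^2+\sum_{t=2}^H(\tilde\alpha_tz^{t-1}+\tilde\beta_tz^t)^2,\end{aligned}$$

with positive coefficients and $\alpha_t\beta_t=\tilde\alpha_t\tilde\beta_t$. Put $A_t=\alpha_t^2+\tilde\alpha_t^2$, $B_t=\beta_t^2+\tilde\beta_t^2$ and $A_{H+1}=0$. Adding the two identities, and using $\tilde\alpha_t/\alpha_t=\beta_t/\tilde\beta_t$, we get

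$$B_t+A_{t+1}=L'-\mu'\quad(t\ge1),\qquad \frac{\alpha_t^2}{A_t}+\frac{\beta_t^2}{B_t}=1\quad(t\ge2).\tag{2}$$

With $\Psi_1(b)=\frac12\beta_1^2b^2-\|c\|b$, we have

$$F(z)=\frac{\mu'}2\|z\|^2+\Psi_1(z^1)+\frac12\sum_{t=2}^H(\alpha_tz^{t-1}-\beta_tz^t)^2.\tag{3}$$

Let $z_k$ minimize $F$ on $\mathcal K_k$, for $0\le k\le H$. Its first $k$ entries are positive, because an irreducible positive definite matrix with nonpositive off-diagonal entries has an entrywise positive inverse. Moreover $z_H=z^\star$, and $\nabla F(z_k)=-\gamma_ke_{k+1}$ with $\gamma_k>0$ for $k<H$.

For fixed $k$, put $\ell_t=\alpha_tz_k^{t-1}-\beta_tz_k^t$. Then

$$\ell_t>0\qquad\text{for }2\le t\le\min\{k+1,H\}.\tag{4}$$

This is clear for $t=k+1$. For $t\le k$ it follows by backward induction from the stationarity condition $\beta_t\ell_t=\mu'z_k^t+\alpha_{t+1}\ell_{t+1}$, whose last term is absent when $t=H$.

**Step 2: One-sided links.** For $t\ge2$, define

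$$\Phi_t(a,b)=\tfrac12\min\left\{A_t(a-a')^2+B_t(b-b')^2:\ \beta_tb'\ge\alpha_t\max\{a',0\}\right\}.$$

This is half the squared distance to a convex cone in a weighted norm. Hence $\Phi_t$ is continuously differentiable, and both $\Phi_t$ and $\frac12(A_ta^2+B_tb^2)-\Phi_t$ are convex. Also,

$$\Phi_t(a,b)=\tfrac12B_t\min\{b,0\}^2\qquad\text{for }a\le0.\tag{5}$$

Suppose that $\ell=\alpha_ta-\beta_tb>0$. By (2), the projection of $(a,b)$ onto the half-plane $\beta_tb'\ge\alpha_ta'$ is $(a-\ell\alpha_t/A_t,\ b+\ell\beta_t/B_t)$. If its second coordinate is positive, it belongs to the cone, and then $\Phi_t(a,b)=\ell^2/2$.

By (4), each pair $(z_k^{t-1},z_k^t)$ either satisfies these two strict inequalities or is $(0,0)$. At all these pairs, $\Phi_t$ therefore has the same value and gradient as the corresponding term of (3).

**Step 3: Confining a link to a range of scales.** Fix $R$ with $R\ge2\|z_k\|$ for all $k\le H$ and $R\ge4\gamma_k/\mu$ for all $k<H$. Let $\tau\in(0,1)$ be smaller than every nonzero entry of every $z_k$, and such that

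$$(L+3)\tau\le\min\{\mu'-\mu,\ L-L'\}.\tag{6}$$

The constants in $O(\tau)$ below depend only on the data fixed before $\tau$.

We claim that there are $\Lambda\ge R$ and $C^\infty$ functions $\Psi_t$ on $\mathbb R^2$, $2\le t\le H$, such that:

1. $-\tau I\preceq\nabla^2\Psi_t\preceq\operatorname{diag}(A_t,B_t)+\tau I$;
2. $\partial_a\Psi_t(a,b)=0$ unless $\tau\le|a|\le\Lambda$;
3. $\Psi_t(a,b)=0$ unless $\tau\le\max\{|a|,|b|\}\le\Lambda$;
4. on the ball of radius $R$, the values and gradients of $\Psi_t$ and $\Phi_t$ differ by $O(\tau)$.

To see this, convolve $\Phi_t(a-2\tau,b+2\tau)$ with a smooth probability density supported in $[-\tau,\tau]^2$, and call the result $\bar\Phi_t$. Its Hessian lies between $0$ and $\operatorname{diag}(A_t,B_t)$, and it has property 4. By (5), it is independent of $a$ for $|a|<\tau$ and vanishes when $\max\{|a|,|b|\}<\tau$.

Take a smooth function $\omega$ with $\omega(a)=0$ for $|a|\le1$ and $\omega(a)=a$ for $|a|\ge2$. Take a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $M\ge1$, put

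$$\chi(a,b)=\chi_0\!\left(M^{-1}\log(1+\omega(a)^2+b^2)\right),\qquad \Psi_t=\chi\bar\Phi_t.$$

At $y=(a,b)$, the derivatives of $\chi$ of order $j=1,2$ are $O(M^{-1}(1+\|y\|)^{-j})$. The function $\bar\Phi_t$ grows at most quadratically and its gradient at most linearly. Hence $\nabla^2\Psi_t=\chi\nabla^2\bar\Phi_t+O(1/M)$ uniformly on $\mathbb R^2$.

For large $M$ this gives property 1, and $\chi=1$ near the ball of radius $R$. Since $\chi$ has compact support and is independent of $a$ for $|a|<1$, properties 2 and 3 hold for large $\Lambda$.

**Step 4: The random function.** Let $m=\lceil4pH^4/(\tau\eta)\rceil$, and let $N>(\Lambda/\tau)^2$ be a large multiple of $m$. Define sets of scales by

$$S_0=\{1\},\qquad S_t=\{N^{-i/2}:\ i=(t-1)m+1,\dots,tm\}\quad(1\le t\le H).$$

The *window* of a scale $\sigma$ is $W(\sigma)=\{\xi:\tau\sigma\le|\xi|\le\Lambda\sigma\}$. Different scales have disjoint windows. Put

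$$n_t=\frac1m\sum_{(\rho,\sigma)\in S_{t-1}\times S_t}(\rho/\sigma)^2,$$

which is an integer not exceeding $mN^{2m}$. The forest has levels $V_1,\dots,V_H$. There are $n_1$ roots, and each vertex of $V_{t-1}$ has $n_t$ children.

Each $w\in V_t$ independently receives a label $(\rho_w,\sigma_w)\in S_{t-1}\times S_t$, with

$$\Pr\{(\rho_w,\sigma_w)=(\rho,\sigma)\}=\frac{(\rho/\sigma)^2}{mn_t}.\tag{7}$$

The terms of (1) are

$$f_w=\frac{\mu'}2(x^w)^2+\sigma_w^2\,\Psi_t\!\left(\frac{x^{w^-}}{\rho_w},\frac{x^w}{\sigma_w}\right),\qquad w\in V_t,\tag{8}$$

where the first argument is omitted for $t=1$. We call the second summand the *link* of $w$. By property 3, for $t\ge2$,

$$\text{the link of }w\text{ vanishes near }x\text{ unless }x^{w^-}\in W(\rho_w)\text{ or }x^w\in W(\sigma_w).\tag{9}$$

Regard the roots as the children of an auxiliary vertex in level $0$. For $v$ in level $t-1$ and $\rho\in S_{t-1}$, let

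$$Z(v,\rho)=\sum_{w:\ w^-=v,\ \rho_w=\rho}(\sigma_w/\rho)^2.$$

By (7), this is a sum of independent variables with values in $[0,1/N]$, and its mean is $1$. Chernoff's inequality gives

$$\Pr\{|Z(v,\rho)-1|>\tau\}\le2\exp(-\tau^2N/3).$$

Call the labelling *regular* if $|Z(v,\rho)-1|\le\tau$ for all pairs $(v,\rho)$. The number of pairs grows only polynomially in $N$, so we can fix $N$ such that the labelling is regular with probability at least $1/2$. The distribution in the theorem is that of $f$ conditioned on regularity.

**Step 5: Curvature.** Fix a regular labelling, a point $x$ and a direction $d$. For $t\ge2$, the link of $w\in V_t$ contributes $y^T\nabla^2\Psi_ty$ to $d^T\nabla^2f(x)d$, where

$$y=\left((\sigma_w/\rho_w)d^{w^-},\ d^w\right).$$

By property 2, we may replace the first entry of $y$ by zero unless $x^{w^-}\in W(\rho_w)$.

Each $x^v$ lies in at most one window. The squares of the remaining first entries, summed over the children of $v$, are therefore at most $(1+\tau)(d^v)^2$. Property 1, the bound $0\le\Psi_1''\le B_1$ and (2) now give

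$$(\mu'-3\tau)I\preceq\nabla^2f(x)\preceq(L'+L\tau+3\tau)I.$$

By (6), $f\in\mathcal S_{\mu,L}(\Gamma,1)$.

**Step 6: The hidden copy of $F$.** Call all roots *active*. Call any other vertex $w$ active if its parent is active and $\rho_w=\sigma_{w^-}$. Put

$$u_t=\sum_{w\in V_t\text{ active}}\sigma_we_w,\qquad y_k=\sum_{t=1}^Hz_k^tu_t.$$

For a regular labelling, induction gives $(1-\tau)^t\le\|u_t\|^2\le(1+\tau)^t$.

If $w$ is inactive, then $y_k^w=0$, and $y_k^{w^-}$ is either zero or lies in a window other than $W(\rho_w)$. By (9), the link of $w$ vanishes near $y_k$. Consequently,

$$f(y_k)=\sum_{t=1}^H\|u_t\|^2\left(\frac{\mu'}2(z_k^t)^2+\Psi_t(z_k^{t-1},z_k^t)\right).$$

The gradient at $y_k$ is zero on inactive vertices. At an active $w\in V_t$ it equals

$$\sigma_w\left(\mu'z_k^t+\partial_b\Psi_t(z_k^{t-1},z_k^t)+Z(w,\sigma_w)\,\partial_a\Psi_{t+1}(z_k^t,z_k^{t+1})\right),$$

with the last term absent for $t=H$. Step 2 and property 4 yield

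$$f(y_k)=F(z_k)+O(\tau),\qquad \|\nabla f(y_k)+\gamma_ku_{k+1}\|=O(\tau),\tag{10}$$

where $\gamma_ku_{k+1}$ is omitted for $k=H$. The case $k=H$ and strong convexity give

$$\|x^\star-y_H\|=O(\tau),\qquad f^\star=F(z^\star)+O(\tau).\tag{11}$$

Since $f(0)=0$ and $\|y_H\|^2=d_0^2+O(\tau)$, part (a) follows for small $\tau$.

**Step 7: A method discovers one level per iteration.** We work with the unconditioned law (7), extending the method arbitrarily to answers that no regular labelling produces. Fix its random choices. For $0\le k<t\le H$, let

$$X_{k,t}=\sum_{w\in V_t\text{ active}}\sigma_w^2\,\mathbf 1\{x_k^w\in W(\sigma_w)\}.$$

We claim that

$$\mathbb EX_{k,t}\le2pH^2/m.\tag{12}$$

Fix $w\in V_t$, and let $w_1,\dots,w_t=w$ be the path from its root. The vertex $w$ is active exactly when the labels on this path are $(s_0,s_1),\dots,(s_{t-1},s_t)$ for some $s_i\in S_i$. By (7), each such sequence has probability

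$$\prod_{i=1}^t\frac{(s_{i-1}/s_i)^2}{mn_i}=\frac1{s_t^2\,m^t\,|V_t|}.$$

The weight $\sigma_w^2=s_t^2$ cancels the first factor in the denominator. The contribution of $w$ to $\mathbb EX_{k,t}$ is therefore

$$|V_t|^{-1}\,{\Pr}'\{x_k^w\in W(s_t)\}.$$

Under ${\Pr}'$, the scales $s_1,\dots,s_t$ are independent and uniform on their sets, and the labels off the path keep their original law, independently of these scales. Fix the labels off the path.

Consider a truncated oracle which, in iteration $i$, answers as if the links of $w_{i+1},\dots,w_t$ were zero, and answers correctly for all other terms. In the truncated run, the queries of iteration $i$ depend only on $s_1,\dots,s_{i-1}$, and $x_k$ depends only on $s_1,\dots,s_k$.

By (9), the answer for $w_l$, $l>i$, can be wrong only if one of its $p$ query points has its first coordinate in $W(s_{l-1})$ or its second in $W(s_l)$. Both scales are independent of these queries. As the windows are disjoint, this event has probability at most $2p/m$.

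There are at most $H^2/2$ pairs $(i,l)$. The truncated and true runs thus coincide through iteration $k$, except with probability at most $pH^2/m$. In the truncated run, $x_k^w\in W(s_t)$ has probability at most $1/m$, because $t>k$. Summing over $w$ proves (12).

Conditioning on regularity at most doubles probabilities. By Markov's inequality and a union bound over at most $H^2$ pairs, the event

$$X_{k,t}\le\tau\qquad\text{for all }0\le k<t\le H\tag{13}$$

has conditional probability at least $1-4pH^4/(m\tau)\ge1-\eta$.

**Step 8: The errors.** Assume regularity and (13), and let $k<H$. If $w\in V_t$ is active and $x_k^w\notin W(\sigma_w)$, then $|x_k^w-y_H^w|\ge(z_H^t-\tau)\sigma_w$, since $\Lambda\ge2z_H^t$. Hence

$$\|x_k-y_H\|^2\ge\sum_{t>k}(z_H^t-\tau)^2\left(\|u_t\|^2-\tau\right)\ge d_k^2-O(\tau).$$

Together with (11), this gives the distance bound for small $\tau$.

For the objective, put $d=x_k-y_k$ and $e=\nabla f(y_k)+\gamma_ku_{k+1}$. Strong convexity, the inequality $e^Td+\frac\mu4\|d\|^2\ge-\|e\|^2/\mu$ and (10) give

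$$f(x_k)\ge F(z_k)-O(\tau)-\gamma_ku_{k+1}^Td+\frac\mu4\|d\|^2.$$

The vector $y_k$ vanishes on $V_{k+1}$. With $b_w=x_k^w/\sigma_w$, the last two terms are therefore at least

$$\sum_{w\in V_{k+1}\text{ active}}\sigma_w^2\left(\frac\mu4b_w^2-\gamma_kb_w\right).$$

The bracket is at least $-\gamma_k\tau$ if $|b_w|<\tau$. It is nonnegative if $|b_w|>\Lambda$, since $\Lambda\ge4\gamma_k/\mu$. In the remaining case it is at least $-\gamma_k^2/\mu$, and these vertices have total weight $X_{k,k+1}\le\tau$.

The sum is thus at least $-O(\tau)$, and (11) gives $f(x_k)-f^\star\ge\Delta_k-O(\tau)$. The finitely many numbers $d_k$ and $\Delta_k$, $k<H$, are positive, so part (b) holds for all sufficiently small $\tau$. □

## Appendix 2: Proof of Theorem 4.1

Dividing $f$ by $\mu$, we assume $\mu=1$ and $L=Q$. Put

$$c=-\nabla f(0),\qquad R=\|x^\star\|,\qquad C=\frac2{\sqrt{1-q}}.$$

We use the shifted Chebyshev polynomials $\pi_d(\lambda)=1-\lambda\psi_d(\lambda)$, where $\psi_0=0$ and $\deg\psi_d\le d-1$. On $[1,Q]$ they satisfy $|\pi_d|\le\min\{1,2q^d\}$, and hence

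$$|\lambda^{-1}-\psi_d(\lambda)|\le2q^d,\qquad|\psi_d(\lambda)|\le2.\tag{14}$$

**The method.** Iteration 1 evaluates $c$. Let $c_{w,d}$ be the restriction of $c$ to the descendants of $w$ at distance $d$, and define $s_w\ge0$ by

$$s_w^2=\sum_{d\ge0}q^d\|c_{w,d}\|^2.$$

Every vertex has at most one ancestor at each distance, and $\|c\|\le QR$. Therefore

$$\|s\|\le CQR,\qquad s_v^2=\|c^v\|^2+q\sum_{w:\,w^-=v}s_w^2.\tag{15}$$

Let $g_w(\xi)=h_w(\xi,0)-h_w(0,0)$, which is zero for roots. For parameters $\delta\in(0,1)$ and $J$ chosen below, put $G_w^0=\{0\}$ and

$$G_w^{i+1}=\left\{\delta\left(\|g_w(\xi)\|+s_w\right)j:\ \xi\in G_{w^-}^i,\ j\in\mathbb Z^r,\ \|j\|_\infty\le J\right\},$$

with $\xi=0$ for roots. These sets increase with $i$, and $|G_w^i|\le(2J+1)^{ri}$.

The sets $G_w^1$ are known after iteration 1. For $1\le i<k$, iteration $i+1$ determines all the sets $G_w^{i+1}$ from at most $3(2J+1)^{ri}$ gradients, by grouping depths modulo 3 as in Lemma 4.1. Iteration $k+1$ applies Lemma 4.1 to $G^k=\prod_wG_w^k$, with $K=\lceil7q^{-2k}\rceil$.

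We show that $\delta$ and $J$, depending only on $Q,k,r$, can be chosen so that some $\tilde x\in G^k$ satisfies

$$\|\tilde x-x^\star\|\le\tfrac52q^kR.\tag{16}$$

To shorten the notation, we write $x$ for $x^\star$ in the next three steps.

**Step 1: The parent bounds the scale of the child.** We claim that

$$\|x^w\|\le C\left(\|g_w(x^{w^-})\|+s_w\right).\tag{17}$$

Let $T$ be the subtree rooted at $w$. Keep the variables outside $T$ at their optimal values, and move those in $T$ from zero to their optimal values $x^{(T)}$. Integrating the Hessian along this segment gives

$$Bx^{(T)}=c^{(T)}-E_wg_w(x^{w^-}),$$

where $B$ is symmetric, has the pattern of $T$, and has its spectrum in $[1,Q]$.

The matrix $\psi_d(B)E_w$ vanishes on the vertices at distance $d$ from $w$. By (14), the corresponding rows of $B^{-1}E_w$ form a matrix of spectral norm at most $2q^d$. Thus

$$\|x^w\|\le2\|g_w(x^{w^-})\|+2\sum_{d\ge0}q^d\|c_{w,d}\|,$$

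and the Cauchy–Schwarz inequality gives (17).

**Step 2: Most of the solution lies within $k$ levels of a known scale.** For $M\ge C$, let

$$D=\{w:\|x^w\|\le Ms_w\}.$$

By (17), $D$ contains all roots. Give the vertices of $D$ *rank* 1, and give every other vertex the rank of its parent plus one. Let $U$ be the set of vertices of $D$ that have a parent outside $D$. By (15),

$$\|x^{(U)}\|^2\le\frac1q\sum_v(Ms_v)^2\,\mathbf 1\{Ms_v<\|x^v\|\}.$$

Sum this bound over $M=M_0,2M_0,\dots,2^{I-1}M_0$, where $M_0\ge C$. For each $v$, the nonzero summands form a geometric sequence with sum at most $\frac43\|x^v\|^2$. Hence one of these values of $M$ satisfies

$$\|x^{(U)}\|^2\le\frac{2R^2}{qI}.$$

Fix this value. It is used only in the analysis.

Let $\bar B=\int_0^1\nabla^2f(tx)\,dt$, so that $\bar Bx=c$. Let $B$ and $y$ be the restrictions of $\bar B$ and $x$ to $V\setminus U$. Outside $D$ we have $\|c^v\|\le s_v\le\|x^v\|/M$. Therefore

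$$By=c'+e,\qquad\|e\|\le\frac R{M_0}+QR\sqrt{\frac2{qI}},$$

where $c'$ is supported on vertices of rank 1.

After removal of $U$, the ranks of adjacent vertices differ by at most one. Hence $\psi_k(B)c'$ is supported on ranks at most $k$. Since

$$y=\pi_k(B)y+\psi_k(B)c'+\psi_k(B)e,$$

the part of $x$ on ranks greater than $k$ has norm at most $2q^kR+2\|e\|$. Choose $M_0$ and $I$, depending only on $Q$ and $k$, so that this is at most $\frac94q^kR$.

**Step 3: Rounding.** Let $J=\lceil2^IM_0/\delta\rceil$. Put $\tilde x^w=0$ on ranks greater than $k$. On ranks $i=1,\dots,k$, we choose $\tilde x^w\in G_w^i$ successively. Let $\varepsilon_i$ be the norm of $\tilde x-x$ on rank $i$.

On rank 1 we have $\|x^w\|\le J\delta s_w$, so rounding gives $\varepsilon_1\le\sqrt r\,\delta\|s\|$.

Now let $w$ have rank $i+1$, so that its parent $v$ has rank $i$. Use $\xi=\tilde x^v$ in the definition of $G_w^{i+1}$. Project $x^w$ onto the ball of radius $C(\|g_w(\tilde x^v)\|+s_w)$, and round the result to this grid. By (17) and $J\delta\ge C$,

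$$\|\tilde x^w-x^w\|\le\sqrt r\,\delta\left(\|g_w(\tilde x^v)\|+s_w\right)+C\|g_w(\tilde x^v)-g_w(x^v)\|.$$

For fixed $v$, the vectors $g_w(\xi)$ of its children are blocks of $\nabla f(E_v\xi)-\nabla f(0)$. Jointly, they are $Q$-Lipschitz in $\xi$ and vanish at $\xi=0$. Summing squares gives

$$\varepsilon_{i+1}\le\sqrt r\,\delta\left(Q(R+\varepsilon_i)+\|s\|\right)+CQ\varepsilon_i.$$

With (15), it follows that $\sum_{i\le k}\varepsilon_i\le C'\delta R$, where $C'$ depends only on $Q,k,r$. Choosing $\delta\le q^k/(4C')$ proves (16).

Finally, (16) implies $\|\tilde x\|\le\frac72R$. Lemma 4.1 gives

$$f(x_{k+1})-f^\star\le\frac Q2\left(\frac{25}4q^{2k}+\frac{49}{4K}\right)R^2\le\frac92Qq^{2k}R^2.$$

Strong convexity yields the distance bound. Every iteration uses at most $p=3K(2J+1)^{2rk}$ gradients, and this number does not depend on $\Gamma$. □
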